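# The Minimal Memory Length for Deadbeat Consensus Prediction in Generic High-order Linear Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many noise-free samples of its own position an agent needs to predict the consensus trajectory of a discrete-time $s$-order multi-agent system (MAS). The agent knows the protocol gains but not the edge weights, and the graph has a directed spanning tree. Let $n_i$ be the number of agents with a directed path to agent $i$, including $i$. For scalar positions, on every such topology and for almost all weights and initial states, $(s+1)n_i-1$ samples are necessary and sufficient when $n_i$ is known, and $(s+1)n_i$ when no bound on it is known. The Hankel algorithm of Hu et al. (2023) takes $s(2n_i-1)+1$. The new predictors solve only linear equations and also yield the individual disagreement, while the lower bounds cover all measurable predictors. If exactness is required for all initial states and all such networks of $n$ agents, the optimal worst-case length is $s(2n-1)$. The results extend to vector positions. The predictors can also use other agents' positions, with a matching lower bound for strongly connected graphs whose unrecorded agents form a nonempty set and listen to all other agents.

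## 1 Introduction

Consensus is a basic coordination task for multi-agent systems (MASs), on which formation control, flocking and distributed estimation rely (Olfati-Saber & Murray, 2004; Fax & Murray, 2004). Standard linear protocols, including the high-order protocol of Ren et al. (2007), generally reach agreement only asymptotically. An agent that must act promptly therefore benefits from computing the outcome in advance.

For first-order MASs, Sundaram and Hadjicostis (2007) showed that finitely many of an agent's own values give the consensus value through a minimal polynomial. Yuan et al. (2013) obtained that polynomial from the first rank loss of a local Hankel matrix, and Yuan et al. (2012) treated dynamic consensus. Hu et al. (2023) carried the Hankel approach over to $s$-order MASs. Their minimal-time deadbeat consensus prediction (MDCP) algorithm recovers both the consensus vector and the individual disagreement. Hu et al. (2025) also admit neighbouring position series. In a related line, known agent dynamics have been used to identify graph spectra (Mauroy & Hendrickx, 2017). Hayhoe et al. (2020) do so from $2n$ samples of an $n$-agent network, with full-state coupling and all initial states proportional to one known vector.

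MDCP, however, treats the coefficients of the disagreement recurrence as unrelated unknowns. For $n$ agents there are up to $s(n-1)$ of them. An agent knows its own protocol gains, and given those gains the coefficients depend linearly on only $n-1$ numbers. This raises the question of how short the memory can be when every possible predictor is allowed.

The main contribution of this paper is to answer that question for noise-free data, known gains and graphs with a directed spanning tree. For an agent that records only its own scalar position, the lengths are as follows. Here $n_i$ counts the agents with a directed path to $i$, including $i$.

| Setting | Position samples | Status |
|---|---|---|
| MDCP, almost all weights and initial states | $s(2n_i-1)+1$ | Remark 2 |
| No bound on $n_i$ known, almost all weights and initial states | $(s+1)n_i$ | optimal |
| $n_i$ known, almost all weights and initial states | $(s+1)n_i-1$ | optimal |
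| $n$ known, worst graph and initial state | $s(2n-1)$ | optimal |

The first-order Hankel bound is recovered at $s=1$, and the saving over MDCP approaches one half as $s$ and $n_i$ grow. The upper bounds are proved for every fixed weighted graph, for $m$-dimensional positions and for any set of recorded agents. When other agents are recorded, the lower bound is proved under the density condition in Theorem 3(b).

Section 2 formulates the problems. Section 3 gives the predictors and the lower bounds, Section 4 presents two exact examples, and Section 5 concludes.

The following notation is used. The vector $\mathbf 1$ has all entries one, $e_i$ is a coordinate vector, and $\operatorname{row}M$ is the row space of $M$. Sequences are indexed by $k=0,1,\dots$, and polynomials in $z$ act on them through $(zf)(k)=f(k+1)$. For coprime polynomials $\Pi_1,\Pi_2$, Bézout's identity shows that $\ker\Pi_1\Pi_2=\ker\Pi_1\oplus\ker\Pi_2$ and that $\Pi_1$ is invertible on $\ker\Pi_2$. *Generic* means outside a proper algebraic subset, and *almost all* refers to Lebesgue measure.

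## 2 Preliminaries and problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$ without self-loops. Its weights satisfy $a_{ij}>0$ for $(j,i)\in\mathcal E$ and $a_{ij}=0$ otherwise, and $\mathcal L$ is its Laplacian. Weights of different edges are independent parameters. Agent $j$ has states $x_j^{(1)},\dots,x_j^{(s)}\in\mathbb R^{1\times m}$, and $x_j^{(1)}$ is called its position. As in Hu et al. (2023),

$$
\begin{aligned}
x_j^{(\ell)}(k+1)&=x_j^{(\ell)}(k)+\epsilon x_j^{(\ell+1)}(k),\qquad \ell<s,\\
x_j^{(s)}(k+1)&=x_j^{(s)}(k)+\omega\sum_{h=1}^n a_{jh}\sum_{l=0}^{s-1}c_l\big(x_j^{(l+1)}(k)-x_h^{(l+1)}(k)\big),
\end{aligned}\tag{1}
$$

with $\epsilon>0$, $\omega<0$ and $c_l>0$. Let $X^{(\ell)}\in\mathbb R^{n\times m}$ collect the $\ell$-order states, let $X$ stack $X^{(1)},\dots,X^{(s)}$, and let $X_i$ stack the states of agent $i$. Then (1) has the form $X(k+1)=WX(k)$.

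Write $\xi=X^{(1)}$. Since $X^{(\ell)}=\epsilon^{1-\ell}(z-1)^{\ell-1}\xi$, system (1) is equivalent to

$$
A\xi=\mathcal LB\xi,\qquad A:=(z-1)^s,\qquad B:=\omega\sum_{l=0}^{s-1}c_l\epsilon^{s-1-l}(z-1)^l. \tag{2}
$$

Here $\deg B=s-1$ and $B(1)\ne0$, so $A$ and $B$ are coprime. The solution space $\mathcal T$ of (2) is parametrized linearly and bijectively by $X(0)$.

**Assumption 1.** $\mathcal G$ has a directed spanning tree.

**Assumption 2.** For every nonzero eigenvalue $\lambda$ of $\mathcal L$, the roots of $A-\lambda B$ lie in the open unit disc.

Assumption 1 is in force throughout. It makes $0$ a simple eigenvalue of $\mathcal L$, so there is a unique $p$ with $p^{\mathsf T}\mathcal L=0$ and $p^{\mathsf T}\mathbf 1=1$. Assumption 2 ensures that the agents approach the consensus vector defined next, but no proof below needs it. The weights satisfying it form an open set, to which the statements about almost all weights can be restricted.

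**Definition 1** *(Consensus vector).* The consensus position is $\wp=p^{\mathsf T}\xi$. The consensus vector $\wp_c$ has rows $p^{\mathsf T}X^{(\ell)}=\epsilon^{1-\ell}(z-1)^{\ell-1}\wp$, $\ell=1,\dots,s$.

Since $A\wp=0$, the sequence $\wp$ is a polynomial in $k$ of degree less than $s$. It determines, and is determined by, $\wp_c(0)$.

**Definition 2** *(Individual disagreement vector).* The disagreement of agent $i$ is $\wp_i=X_i-\wp_c$.

**Definition 3** *(Record and predictor).* Agent $i$ records the positions of a set $\mathcal S\ni i$ of $q$ agents. Thus it sees $y=C\xi$, where $C$ has rows $e_j^{\mathsf T}$, $j\in\mathcal S$. The record of length $N$ is $(y(0),\dots,y(N-1))$. A predictor is a sequence of Borel maps, one for each $N$, that send the record either to an answer or to "wait". Its memory length is the first $N$ at which it answers. The maps may depend on $A$, $B$ and $\epsilon$.

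**Definition 4** *(Indices).* Let $\mathcal O_r$ stack $C,C\mathcal L,\dots,C\mathcal L^{r-1}$. Let $\kappa$ be the least $r\ge1$ with $p^{\mathsf T}\in\operatorname{row}\mathcal O_r$, and let $\bar\kappa$ be the least $r\ge1$ with $\operatorname{row}\mathcal O_r=\operatorname{row}\mathcal O_{r+1}$. Put $\rho=\operatorname{rank}\mathcal O_\kappa$ and $\bar\rho=\operatorname{rank}\mathcal O_{\bar\kappa}$.

**Remark 1.** The row-space condition defining $\kappa$ is the one used for known first-order networks by Sundaram and Hadjicostis (2008). Lemma 2 shows that $\kappa$ exists for $\mathcal S=\{i\}$, and hence for every $\mathcal S$. Clearly $\kappa\le\bar\kappa\le n$. If full states are measured, $N\ge s$ positions carry the same information as $N-s+1$ full states.

The two problems of Hu et al. (2023) can now be posed with minimality taken over all predictors.

**Problem 1** *(Consensus prediction).* Find $\wp_c(k)$ for all $k$ from as short a record as possible, without knowing the weights.

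**Problem 2** *(Disagreement prediction).* Under the same conditions, find also $\wp_i(k)$ for all $k$.

## 3 Main technical result

Four lemmas are given first.

**Lemma 1.** *(i) $B$ maps $\mathcal T$ bijectively onto itself, and*

$$
A^jB^{r-j}\xi=\mathcal L^jB^r\xi,\qquad \xi\in\mathcal T,\quad 0\le j\le r. \tag{3}
$$

*(ii) If $\xi\in\mathcal T$ and $\gamma^{\mathsf T}\mathbf 1=0$, then $\gamma^{\mathsf T}\xi$ is annihilated by a polynomial coprime to $A$. In particular, $A\gamma^{\mathsf T}\xi=0$ implies $\gamma^{\mathsf T}\xi=0$.*

*Proof.* (i) The space $\mathcal T$ is finite-dimensional and shift-invariant. If $B\xi=0$, then $A\xi=0$ by (2), so $\xi=0$. Iterating (2) gives (3).

(ii) Write $\det(\lambda I-\mathcal L)=\lambda\nu(\lambda)$, where $\nu=\sum_j\nu_j\lambda^j$ and $\nu_0\ne0$. Since $\mathcal L\nu(\mathcal L)=0$, the columns of $\nu(\mathcal L)$ are multiples of $\mathbf 1$, so $\gamma^{\mathsf T}\nu(\mathcal L)=0$. By (3), the polynomial $\sum_j\nu_jA^jB^{n-1-j}$ annihilates $\gamma^{\mathsf T}\xi$. It equals $\nu_0B^{n-1}$ modulo $A$, so it is coprime to $A$. ∎

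**Lemma 2.** *Let $\mathcal S=\{i\}$, and let $\mu=\sum_{j=0}^d\mu_j\lambda^j$ be the monic polynomial of least degree with $e_i^{\mathsf T}\mu(\mathcal L)=0$. Then $\mu_0=0$ and $\kappa=\rho=\bar\kappa=\bar\rho=d\le n_i$. As $X(0)$ varies, $y$ ranges over exactly the solutions of*

$$
Py=0,\qquad P:=\sum_{j=1}^d\mu_jA^jB^{d-j}, \tag{4}
$$

*and $P$ is monic of degree $sd$.*

*Proof.* Multiplying $e_i^{\mathsf T}\mu(\mathcal L)=0$ by $\mathbf 1$ gives $\mu_0=0$. The rows $e_i^{\mathsf T}\mathcal L^j$ are supported on the $n_i$ agents with a path to $i$, so $\bar\kappa=\bar\rho=d\le n_i$. If $p^{\mathsf T}=e_i^{\mathsf T}f(\mathcal L)$, then $\mu$ divides $\lambda f$, so $\deg f\ge d-1$. For $f=\mu/\lambda$, the row $e_i^{\mathsf T}f(\mathcal L)$ is a nonzero left null vector of $\mathcal L$. Hence $\kappa=\rho=d$.

Equation (4) follows from (3). For the converse it suffices to take $m=1$. If $y=0$, then $\mathcal O_dB^{d-1}\xi=0$ by (3). The elements of $\mathcal T$ with values in $\ker\mathcal O_d$ form a space of dimension at most $s(n-d)$. By Lemma 1(i), the kernel of $\xi\mapsto y$ has at most that dimension. The image therefore has dimension at least $sd=\dim\ker P$. ∎

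For a matrix $F$ with $n$ columns and $\eta\in\mathcal T$, put

$$
M_K(\eta)=F\,[\eta(0),\dots,\eta(K-1)].
$$

This matrix has $mK$ columns. Call it *saturated* if its column space contains the columns of all later blocks $F\eta(k)$ as well. The first step of the next proof is the maximal-rank argument of Flanders (1962).

**Lemma 3.** *Fix $F$ and $K\ge0$. The following hold for generic $\eta\in\mathcal T$.*

*(i) If the columns of $M_K(\eta)$ are dependent, it is saturated.*

*(ii) If $mK\ge\operatorname{rank}F$, it is saturated.*

*(iii) If $\mathcal L$ has simple eigenvalues, its rank is $\min\{mK,\operatorname{rank}F\}$.*

*Proof.* A generic $\eta$ maximizes the rank of $M_K$. Fix such an $\eta$, and let $U$ be the column space of $M_K(\eta)$.

(i) Let $M_K(\eta)c=0$ with $c\ne0$. We claim that $M_K(\eta')c\in U$ for all $\eta'\in\mathcal T$. Otherwise, choose columns of $M_K(\eta)$ that form a basis of $U$. For small $t\ne0$, the corresponding columns of $M_K(\eta+t\eta')$ and the vector $t^{-1}M_K(\eta+t\eta')c=M_K(\eta')c$ are independent. This contradicts maximality.

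Put $G=F[I_n\ \ 0]$. If $x'_1,\dots,x'_m$ are the columns of the initial state of $\eta'$, then

$$
M_K(\eta')c=\sum_{h=1}^mGf_h(W)x'_h,
$$

where the polynomials $f_h$ have the entries of $c$ as coefficients. They have degree less than $K$, and one of them, say $f$, is nonzero. By the claim, the whole range of $Gf(W)$ lies in $U$. Divide $z^k=fg+g'$ with $\deg g'<\deg f$. For each column $x$ of the initial state of $\eta$,

$$
GW^kx=Gf(W)g(W)x+Gg'(W)x\in U .
$$

(ii) If the columns are dependent, use (i). Otherwise $\dim U=mK\ge\operatorname{rank}F$, so $U$ is the range of $F$.

(iii) By (i), it suffices to show that the columns of the $\eta(k)$ generically span $\mathbb R^n$. Let $(\lambda_j,v_j)$ be the eigenpairs of $\mathcal L$, and choose a root $z_j$ of $A-\lambda_jB$. The $z_j$ are distinct, since $A$ and $B$ are coprime. The complex solution $\sum_jv_jz_j^k$ of (2) has independent values at $k=0,\dots,n-1$, by the Vandermonde determinant. Thus the determinant of these values is a nonzero polynomial in the initial state. ∎

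The last lemma is needed only for optimality. Its part (iii) is a directed counterpart of weight controllability results such as those of Goldin and Raisch (2013).

**Lemma 4.** *Fix $\mathcal E$, and write $\det(\lambda I-\mathcal L)=\lambda^n+\sum_{j=1}^{n-1}\chi_j\lambda^j$. The following hold for almost all weights.*

*(i) Every principal submatrix of $\mathcal L$, including $\mathcal L$, has simple eigenvalues.*

*(ii) The map from the weights to $\chi=(\chi_1,\dots,\chi_{n-1})$ has a surjective differential.*

*(iii) The degree $d$ in Lemma 2 equals $n_i$.*

*Proof.* Conditions (i) and (ii) say that certain polynomials in the weights do not vanish. It suffices to check them at one point, at which zero weights are allowed. Give the edges of a spanning tree distinct positive weights $w_2,\dots,w_n$, and give all other edges weight zero. After reordering, $\mathcal L$ is triangular with diagonal $0,w_2,\dots,w_n$, which gives (i). The Jacobian determinant of $\chi$ with respect to the $w_j$ is a Vandermonde determinant up to sign, which gives (ii).

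The agents with a path to $i$ form an autonomous subsystem with a spanning tree. For (iii) we may therefore assume $n_i=n$. If $d<n$, the unobservable subspace contains an eigenvector $v$ of $\mathcal L$, and $v_i=0$. Let $J$ be its support. Since $i\notin J$ and every agent has a path to $i$, some edge leads from $J$ to an agent $j\notin J$. The eigenvector equation says that $v_J$ is an eigenvector of $\mathcal L_{JJ}$ with no zero entry and that

$$
\sum_{l\in J}a_{jl}v_l=0 .
$$

The matrix $\mathcal L_{JJ}$ does not depend on the weights $a_{jl}$, and under (i) it has finitely many eigendirections. For each one with no zero entry, the displayed equation is a nontrivial linear condition on these weights. Fubini's theorem and a union over the finitely many pairs $(J,j)$ give (iii). ∎

**Theorem 1.** *Consider the MAS (1) under Assumption 1, with any weights and any recorded set $\mathcal S$.*

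*(i) There is a predictor, using no information about the graph, that answers for every $X(0)$ with memory length at most*

$$
s\kappa+\lceil\rho/m\rceil
$$

*and returns the exact consensus vector for generic $X(0)$.*

*(ii) If $\kappa$ and $\rho$ are known, the length $s\kappa+\lceil(\rho-1)/m\rceil$ suffices for generic $X(0)$.*

*Proof.* The argument has three steps.

*Step 1: Build the data matrix.* For $r\ge1$ and $K\ge0$, define

$$
\Gamma_{r,K}=\begin{bmatrix}
(AB^{r-1}y)(0)&\cdots&(AB^{r-1}y)(K-1)\\
(A^2B^{r-2}y)(0)&\cdots&(A^2B^{r-2}y)(K-1)\\
\vdots&&\vdots\\
(A^ry)(0)&\cdots&(A^ry)(K-1)
\end{bmatrix}. \tag{5}
$$

It is computable from a record of length $sr+K$. By (3), it equals $M_K(B^r\xi)$ with $F=\mathcal O_r\mathcal L$. By Lemma 1(i), Lemma 3 applies to it for generic $X(0)$. Call $g^{\mathsf T}=[g_0^{\mathsf T},\dots,g_{r-1}^{\mathsf T}]$, with $g_j\in\mathbb R^q$, *admissible* if

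$$
g^{\mathsf T}\Gamma_{r,K}=0,\qquad g_0^{\mathsf T}\mathbf 1=1. \tag{6}
$$

*Step 2: Recover the consensus vector from a saturated matrix.* Suppose that $\Gamma_{r,K}$ is saturated and $g$ is admissible. Put

$$
h=\sum_{j=0}^{r-1}g_j^{\mathsf T}A^jB^{r-1-j}y. \tag{7}
$$

By (3), $h=\gamma^{\mathsf T}B^{r-1}\xi$, where $\gamma^{\mathsf T}=g^{\mathsf T}\mathcal O_r$ satisfies $\gamma^{\mathsf T}\mathbf 1=1$. Equation (6) gives $(Ah)(k)=0$ for $k<K$, and saturation extends this to all $k$. Since $A\wp=0$, it follows that $A(\gamma-p)^{\mathsf T}B^{r-1}\xi=0$. Lemma 1(ii) now gives

$$
B^{r-1}\wp=h. \tag{8}
$$

The values $h(0),\dots,h(s-1)$ use only the first $sr$ samples, and they determine $h\in\ker A$. Since $B$ is invertible on $\ker A$, equation (8) determines $\wp$.

*Step 3: Decide when to stop.* Choose $g$ with $g^{\mathsf T}\mathcal O_\kappa=p^{\mathsf T}$. It is admissible for $r=\kappa$, every $K$ and every $X(0)$. The left kernel of $\mathcal L$ is spanned by $p^{\mathsf T}\in\operatorname{row}\mathcal O_\kappa$, so $\operatorname{rank}\mathcal O_\kappa\mathcal L=\rho-1$. Part (ii) follows from Lemma 3(ii) and Step 2, with $K=\lceil(\rho-1)/m\rceil$ and the admissible vector of least norm.

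For (i), stop at the first $N$ for which some $\Gamma_{r,K}$ with $sr+K=N$ has dependent columns and an admissible vector. The pair $r=\kappa$, $K=\lceil\rho/m\rceil$ always qualifies, so only a fixed finite set of pairs can be tested. For generic $X(0)$, Lemma 3(i) holds for all of them. The accepted matrix is then saturated, and Step 2 applies. ∎

**Theorem 2.** *Consider the MAS (1) under Assumption 1, with any weights and any $\mathcal S$.*

*(i) For generic $X(0)$, both $\wp_c$ and $\wp_i$ can be found without information about the graph, with memory length at most $s\bar\kappa+\lceil\bar\rho/m\rceil$.*

*(ii) Suppose that an integer $r\ge\bar\kappa$ is known, for example $r=n$. Then there is a predictor that returns the exact $\wp_c$ and $\wp_i$ for every $X(0)$. Its memory length is always at most $s(r+\bar\rho-1)$, and for generic $X(0)$ it is at most $sr+\lceil(\bar\rho-1)/m\rceil$.*

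*Proof.* It suffices to find a recurrence that generates all of $y$. Indeed, by Lemma 1(ii), $x_i^{(1)}=\wp+(e_i-p)^{\mathsf T}\xi$ is the unique splitting of $x_i^{(1)}$ into a polynomial sequence and a sequence annihilated by a polynomial coprime to $z-1$. It is computed by separating the pole at $z=1$, as in Hu et al. (2023). Taking differences then gives $\wp_c$ and $\wp_i$.

Form $\bar\Gamma_{r,K}$ by placing the blocks $\big(B^r(y-\mathbf 1x_i^{(1)})\big)(k)$, $k<K$, above (5). Then $\bar\Gamma_{r,K}=M_K(B^r\xi)$ with

$$
F=\begin{bmatrix}C-\mathbf 1e_i^{\mathsf T}\\ \mathcal O_r\mathcal L\end{bmatrix}.
$$

A *rule* is a matrix $Q=[Q_0,\dots,Q_{r-1},I_q]$ with $Q\bar\Gamma_{r,K}=0$. It says that

$$
A^ry+\sum_{j=1}^{r-1}Q_jA^jB^{r-j}y+Q_0B^r(y-\mathbf 1x_i^{(1)})=0 \tag{9}
$$

holds at $k<K$. This recurrence has order $sr$ and leading coefficient $I_q$, so it extends the record to a unique sequence $\tilde y$. If $\bar\Gamma_{r,K}$ is saturated, then $y$ satisfies (9) at all $k$, so $\tilde y=y$ for every rule.

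Now let $r\ge\bar\kappa$. There are matrices $Q_j^*$ with $C\mathcal L^r+\sum_{j<r}Q_j^*C\mathcal L^j=0$. Multiplication by $\mathbf 1$ gives $Q_0^*\mathbf 1=0$. Hence $Q^*F=0$, and $Q^*$ is a rule that $y$ satisfies at all $k$. Moreover,

$$
\operatorname{row}F=\{\gamma^{\mathsf T}\in\operatorname{row}\mathcal O_{\bar\kappa}:\gamma^{\mathsf T}\mathbf 1=0\}.
$$

This space has dimension $\bar\rho-1$ and is invariant under right multiplication by $\mathcal L$.

(i) Stop when some $\bar\Gamma_{r,K}$ with $sr+K=N$ has dependent columns and a rule. The pair $r=\bar\kappa$, $K=\lceil\bar\rho/m\rceil$ qualifies. For generic $X(0)$, the accepted matrix is saturated by Lemma 3(i).

(ii) For $K=0,1,\dots$, choose the rule of least norm and form $\tilde y$. Accept if all block columns built from $\tilde y$ have their columns in the range of $\bar\Gamma_{r,K}$. This is a finite test: (9) has state dimension $qsr$, so by Cayley–Hamilton it suffices to check $k<qsr$.

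If the test accepts, then $Q^*$ annihilates all block columns of $\tilde y$, because it annihilates $\bar\Gamma_{r,K}$. Thus $y$ and $\tilde y$ obey the same recurrence and share their first $sr$ values, so $\tilde y=y$. The answer is therefore never wrong.

Conversely, the test accepts once $\bar\Gamma_{r,K}$ is saturated. By Lemma 3(ii), this happens generically by $K=\lceil(\bar\rho-1)/m\rceil$. For arbitrary $X(0)$, let the rows of $F_0$ be a basis of $\operatorname{row}F$, and write $F_0\mathcal L=\Lambda F_0$. Then $\zeta=F_0B^r\xi$ solves $A\zeta=\Lambda B\zeta$, a system of state dimension $s(\bar\rho-1)$. Cayley–Hamilton gives saturation by $K=s(\bar\rho-1)$. ∎

The predictor of Theorem 1(i) is summarized below.

**Algorithm 1** *(Consensus prediction without graph information).*

*Input:* the samples $y(0),y(1),\dots$ and $A,B,\epsilon$. *Output:* $\wp_c$.

1. For $N=s+1,s+2,\dots$, form $\Gamma_{r,N-sr}$ for every $r\ge1$ with $sr<N$.
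2. Stop at the first matrix whose columns are dependent and for which (6) is solvable. Let $g$ be the solution of least norm.
3. Compute $h(0),\dots,h(s-1)$ from (7).
4. Solve (8) at $k=0,\dots,s-1$ for the polynomial $\wp$ of degree less than $s$, and form $\wp_c$ by Definition 1.

**Remark 2.** Let $\mathcal S=\{i\}$ and $m=1$. MDCP waits for the first singular Hankel matrix of $Ay$. By Lemma 2, $Ay$ ranges over all solutions of a recurrence of order $\overline D=s(\rho-1)$. Each leading Hankel minor of order $j\le\overline D$ is generically nonzero, as is seen by starting $Ay$ with $j-1$ zeros and a one. The rank loss thus generically occurs at order $\overline D+1$. That matrix contains $2\overline D+1$ differences, the number quoted by Hu et al. (2023), and these require $s(2\rho-1)+1$ positions. Algorithm 1 and Theorem 2(i) use at most $(s+1)\rho$. On every graph, the generic saving is therefore at least $(s-1)(\rho-1)$. The only extra information used is the agent's own gains.

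The next two theorems give the lower bounds.

**Theorem 3.** *Fix an edge set satisfying Assumption 1, and suppose that either*

*(a) $\mathcal S=\{i\}$; or*

*(b) $\mathcal G$ is strongly connected, $\mathcal S\ne\mathcal V$, and each agent outside $\mathcal S$ receives an edge from every other agent.*

*Let $\kappa$ and $\rho$ take their values for generic weights. Then $\rho=n_i$. If*

$$
N<N^*:=s\kappa+\lceil(n_i-1)/m\rceil ,
$$

*then every Borel function of the record of length $N$ differs from $\wp_c(0)$ for almost all weights and initial states. The function may depend on the edge set.*

*Proof.* The generic values exist because $\kappa$ is the least $r$ with $\operatorname{rank}\mathcal O_r\mathcal L<\operatorname{rank}\mathcal O_r$, and these ranks are generically constant.

In case (a), both $y$ and $\wp$ depend only on the agents with a path to $i$, so assume $n=n_i$. Lemmas 2 and 4 give $\kappa=\rho=n$. If $n=1$, then $\wp=y$ has $s$ free initial values and the claim is immediate. Otherwise $\kappa\ge2$. In case (b), $n_i=n$ and all entries of $p$ are positive, so again $\kappa\ge2$. It suffices to treat

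$$
N=s\kappa+K,\qquad K=\lceil(n-1)/m\rceil-1,
$$

for which $0\le mK<n-1$.

*Step 1: Reduce to a first-order variation.* Let $\theta$ consist of the weights and $X(0)$. The record $\Phi(\theta)$ is polynomial in $\theta$, and $\Psi(\theta)=\wp_c(0)$ is smooth. We shall show that, at almost every $\theta$, some vector in $\ker d\Phi$ is not in $\ker d\Psi$.

This suffices. Near such a point at which $d\Phi$ has maximal rank, the constant rank theorem gives coordinates with one direction along which $\Phi$ is constant and some entry of $\Psi$ is strictly monotone. For any Borel $\psi$, each coordinate line in that direction contains at most one solution of $\psi(\Phi(\theta))=\Psi(\theta)$. By Fubini's theorem and a countable cover, the solutions form a null set.

A first-order variation is a pair $(\dot{\mathcal L},\dot\xi)$ with

$$
\dot{\mathcal L}\mathbf 1=0,\qquad (A-\mathcal LB)\dot\xi=\dot{\mathcal L}B\xi. \tag{10}
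$$

It changes the output by $C\dot\xi$ and the consensus position by

$$
\dot\wp=\dot p^{\mathsf T}\xi+p^{\mathsf T}\dot\xi,\qquad\text{where}\quad \dot p^{\mathsf T}\mathcal L=-p^{\mathsf T}\dot{\mathcal L},\quad \dot p^{\mathsf T}\mathbf 1=0. \tag{11}
$$

The requirement that $\dot{\mathcal L}$ respect the edge set is postponed to Step 3.

*Step 2: Change the consensus without changing the record.* Put $\zeta=B^{\kappa-1}\xi$, and consider vectors $\gamma$ with $\gamma^{\mathsf T}\mathbf 1=0$. Those with $(A\gamma^{\mathsf T}\zeta)(k)=0$ for $k<K$ form a space of dimension at least $n-1-mK>0$. By Lemmas 4(i) and 3(iii), for almost every $\theta$ those with $\gamma^{\mathsf T}\zeta(k)=0$ for $k<K+s$ form a space of the smaller dimension $\max\{0,n-1-m(K+s)\}$. Hence there is a $\gamma$ with $\gamma^{\mathsf T}\mathbf 1=0$ such that $\phi=\gamma^{\mathsf T}\xi$ satisfies

$$
\begin{aligned}
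(AB^{\kappa-1}\phi)(k)&=0&&\text{for all }k<K,\\
(B^{\kappa-1}\phi)(k)&\ne0&&\text{for some }k<K+s.
\end{aligned}\tag{12}
$$

By the first line, $\phi$ agrees with an element of $\ker AB^{\kappa-1}$ for all

$$
k<T:=s+(s-1)(\kappa-1)+K .
$$

Since $A$ and $B$ are coprime, we can write

$$
\phi=\pi+A^{\kappa-2}\sigma+\tau,\qquad A\pi=0,\quad B^{\kappa-1}\sigma=0,\quad \tau(k)=0\ \ (k<T). \tag{13}
$$

Here $\pi\ne0$. Otherwise $B^{\kappa-1}\phi=B^{\kappa-1}\tau$ would vanish for $k<K+s$, contrary to (12).

By the minimality of $\kappa$, there is a vector $v$ with $\mathcal O_{\kappa-1}v=0$ and $p^{\mathsf T}v=1$. Take

$$
\dot{\mathcal L}=v\gamma^{\mathsf T}\mathcal L .
$$

Then $\dot p=-\gamma$, and $\dot{\mathcal L}B\xi=vA\phi=vA^{\kappa-1}\sigma+vA\tau$. We solve (10) for these two terms separately.

First, put

$$
\delta_0=\sum_{j=0}^{\kappa-2}\mathcal L^jv\,A^{\kappa-2-j}B^j\sigma .
$$

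Telescoping and $B^{\kappa-1}\sigma=0$ give $(A-\mathcal LB)\delta_0=vA^{\kappa-1}\sigma$. Also $C\delta_0=0$ and $p^{\mathsf T}\delta_0=A^{\kappa-2}\sigma$.

Second, let $\delta_1$ solve $(A-\mathcal LB)\delta_1=vA\tau$ with its first $s$ values zero. Then $\delta_1(k)=0$ for $k<T$. Since $\deg B<s$, induction shows that the columns of $\delta_1(T+j)$ lie in the span of $v,\mathcal Lv,\dots,\mathcal L^jv$. Therefore $C\delta_1(k)=0$ for $k<T+\kappa-1=N$. Moreover $Ap^{\mathsf T}\delta_1=A\tau$, and both $p^{\mathsf T}\delta_1$ and $\tau$ start with $s$ zeros, so $p^{\mathsf T}\delta_1=\tau$.

Thus $\dot\xi=\delta_0+\delta_1$ satisfies (10) and leaves the record unchanged to first order. By (11) and (13),

$$
\dot\wp=-\phi+A^{\kappa-2}\sigma+\tau=-\pi\ne0 .
$$

*Step 3: Realize the variation on the given edges.* In case (b), $Cv=0$, so $\dot{\mathcal L}$ has nonzero rows only outside $\mathcal S$. All off-diagonal entries in those rows correspond to edges, so the variation is allowed.

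In case (a), consider the $(n-1)^2$-dimensional space of matrices $Z$ with $Z\mathbf 1=0$ and $e_i^{\mathsf T}Z=0$. Each gives a solution $(Z\mathcal L-\mathcal LZ,\ Z\xi)$ of (10), with $\dot p^{\mathsf T}=-p^{\mathsf T}Z$. This solution changes neither $y$ nor $\wp$.

The map $Z\mapsto Z\mathcal L-\mathcal LZ$ is injective. Indeed, if $Z$ commutes with $\mathcal L$, then $\mathcal O_nZ=0$, and $\mathcal O_n$ is invertible. Its image lies in $\ker d\chi$, since similarity preserves the characteristic polynomial. By Lemma 4(ii), the weight variations contain an $(n-1)$-dimensional subspace on which $d\chi$ is injective. The sum of these two spaces has dimension $(n-1)^2+(n-1)=n(n-1)$, so it contains every matrix with zero row sums. Subtracting a suitable $Z$-variation therefore turns the variation of Step 2 into an allowed one, with the same effect on $y$ and $\wp$.

This proves the lower bound. Finally, in case (b), take $m=1$ and compare it with Theorem 1(ii). This gives $s\kappa+\rho-1\ge s\kappa+n-1$. Hence $\rho=n$, and $\rho$ does not depend on $m$. ∎

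Let $\mathcal P_{n,\alpha}$ denote the directed path of $n$ agents that ends at $i$ and has all weights equal to $\alpha>0$. If the roots of $A-\alpha B$ lie in the open unit disc, it satisfies Assumption 2 for every $n$, and so do the paths with nearby $\alpha$.

**Theorem 4.** *Let $\mathcal S=\{i\}$.*

*(i) Suppose that, for some $\alpha$ and every $n$, a predictor is exact on $\mathcal P_{n,\alpha}$ for almost all initial states. Then, on any edge set satisfying Assumption 1, its memory length is at least $sn_i+\lceil n_i/m\rceil$ for almost all weights and initial states.*

*(ii) For $n\ge2$ and $\alpha\ne\alpha'$, there are initial states of $\mathcal P_{n,\alpha}$ and $\mathcal P_{n,\alpha'}$ with the same record of length $s(2n-1)-1$ and different consensus vectors.*

*Proof.* On $\mathcal P_{n,\alpha}$, the matrix $\mathcal O_n$ is triangular with nonzero diagonal after reordering. Hence $d=n$ and $P=A\Pi_\alpha$, where $\Pi_\alpha=(A-\alpha B)^{n-1}$. By Lemma 2, the outputs are exactly the sums $h_0+h_1$ with $h_0\in\ker A$ and $h_1\in\ker\Pi_\alpha$. By Lemma 1(ii), $\wp=h_0$.

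(i) Let $R_N\subseteq\mathbb R^{mN}$ be the set of records on which the predictor has answered by length $N$. We first show that $R_N$ is null. Take a path with $n>N$. Its first $sn$ samples are a surjective linear function of $X(0)$, and they determine $\wp$ linearly. If the first $sn-1$ of them vanish and $\wp=0$, then $y\in\ker\Pi_\alpha$ forces $y=0$. So, with the other samples fixed, $\wp$ depends injectively on $y(sn-1)$, which is not in the record. By Fubini's theorem, an answer given by length $N$ is correct only on a null set. The hypothesis therefore forces $R_N$ to be null.

Now take any edge set, and assume $n=n_i$ as before. Put $K=\lceil n/m\rceil-1$ and $N=sn+K$, so that $mK\le n-1$. It suffices to show that the record map $\Phi$ has a surjective differential almost everywhere, since then $\Phi^{-1}(R_N)$ is null.

By Lemma 4(iii), $\mu$ is the characteristic polynomial near almost every weight vector. Differentiating (4) gives

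$$
P\dot y=-[\dot\chi_1,\dots,\dot\chi_{n-1}]\,\mathcal O_{n-1}\mathcal L\,B^n\xi .
$$

The matrix $\mathcal O_{n-1}\mathcal L$ has rank $n-1\ge mK$. By Lemmas 4(i), 4(ii) and 3(iii), a weight variation can give the right side any prescribed values at $k<K$. By Lemma 2, a variation of $X(0)$ can then give $\dot y(0),\dots,\dot y(sn-1)$ any prescribed values. Since $P$ is monic of degree $sn$, all of $\dot y(0),\dots,\dot y(N-1)$ can be prescribed.

(ii) It suffices to take $m=1$. The polynomials $A$, $\Pi_\alpha$ and $\Pi_{\alpha'}$ are pairwise coprime, and their product has degree $s(2n-1)$. Let $h$ be the element of the kernel of this product that starts with $s(2n-1)-1$ zeros and a one. Split it as $h=h_0+h_1+h_2$ according to the three factors.

If $h_0=0$, then $h$ satisfies a recurrence of order $s(2n-2)$ with zero initial values, which is impossible. So $h_0+h_1$ and $-h_2$ are outputs of the two paths with the same record, and their consensus positions are $h_0\ne0$ and $0$. ∎

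**Corollary 1.** *Let Assumption 1 hold and $\mathcal S=\{i\}$. For almost all weights and initial states on any fixed edge set, the minimal memory length for Problems 1 and 2 is*

$$
sn_i+\lceil(n_i-1)/m\rceil\ \text{ if } n_i\text{ is known},\qquad sn_i+\lceil n_i/m\rceil\ \text{ if no bound on it is known}.
$$

*Over all graphs with a known number $n\ge2$ of agents and all initial states, the minimal worst-case length is $s(2n-1)$.*

*Proof.* By Lemma 2, the upper bounds follow from Theorem 2(ii) with $r=n_i$, Theorem 2(i), and Theorem 2(ii) with $r=n$, respectively. The lower bounds are Theorems 3(a), 4(i) and 4(ii). ∎

**Remark 3.** Recording other agents can shorten the memory considerably. On the complete digraph with $q<n$ recorded agents and generic weights,

$$
N^*=s\lceil n/q\rceil+\lceil(n-1)/m\rceil .
$$

Indeed, $\rho=n$ forces $\kappa\ge\lceil n/q\rceil$. Conversely, $\mathcal O_{\lceil n/q\rceil}$ has rank $n$ when the weights are supported on $q$ disjoint paths of nearly equal size that cover $\mathcal V$ and end in $\mathcal S$. It therefore has rank $n$ generically.

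Optimality is not claimed outside cases (a) and (b), and some restriction is needed. On a known directed ring with $\mathcal S=\mathcal V$ and $m=1$, a record of length $s+1$ generically determines all weights and states, whereas Theorem 1(ii) gives $s+n-1$. In case (b), Algorithm 1 is within one sample of $N^*$. Whether that sample is necessary when the graph size is unknown is not settled here.

**Remark 4.** The factorization of the closed-loop polynomial into terms $A-\lambda B$ is standard (Fax & Murray, 2004). Saving samples through linear constraints on an annihilating polynomial goes back to Prony's method for undamped sinusoids (Hildebrand, 1956). Data matrices with different operators along rows and columns appear in Stampfer and Plonka (2020), and Theorem 4(ii) adapts the usual counting argument for partial realizations. The contributions here are the predictor based on (5), its stopping and certification tests on arbitrary rooted graphs, and the matching lower bounds.

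## 4 Numerical examples

Both examples use exact arithmetic.

First consider the path $1\to2\to3$ with $a_{21}=1$ and $a_{32}=1/2$. Take $s=2$, $m=1$, $\epsilon=1$, $\omega=-1$, $c_0=1$ and $c_1=2$, so that $B=1-2z$ and Assumption 2 holds. With initial positions $(3,2,20)$ and velocities $(1,0,2)$, agent 3 records

$$
20,\ 22,\ 13,\ 6,\ 3,\ 4,\ 7,\ 10,\ 12 .
$$

Algorithm 1 stops at $N=9$ with

$$
\Gamma_{3,3}=\begin{bmatrix}-3&2&-4\\-7&2&-2\\-9&2&-1\end{bmatrix},\qquad g^{\mathsf T}=[1,\,-3,\,2].
$$

Then $h=(2z^4-2z^3+z^2)y$, so $h(0)=7$ and $h(1)=8$. Equation (8) gives $\wp(k)=3+k$, which is the trajectory of the root. MDCP needs 11 positions.

Next consider the fourth-order example of Hu et al. (2023), with $i=1$ and

$$
\mathcal L=\begin{bmatrix}2&0&-1&-1&0\\-1&1&0&0&0\\-1&0&2&0&-1\\-1&0&0&2&-1\\0&-1&-1&-1&3\end{bmatrix}.
$$

Here $\mu=\lambda(\lambda^3-8\lambda^2+19\lambda-14)$ and $p^{\mathsf T}=\frac1{14}[4,2,3,3,2]$. For generic initial states the lengths are as follows.

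| Method | $\mathcal S$ | $m$ | $(\kappa,\rho)$ | Memory length |
|---|---|---|---|---|
| MDCP | $\{1\}$ | 1 | $(4,4)$ | $29$ |
| Algorithm 1 | $\{1\}$ | 1 | $(4,4)$ | $\le20$ |
| Algorithm 1 | $\{1\}$ | 3 | $(4,4)$ | $\le18$ |
| Algorithm 1 | $\{1,3,4\}$ | 1 | $(3,5)$ | $\le17$ |
| Algorithm 1 | $\{1,3,4\}$ | 3 | $(3,5)$ | $\le14$ |

The first row uses the exact order $\overline D=12$. The simulation in Hu et al. (2023) reports order 10, which corresponds to 25 positions.

## 5 Conclusion

For an agent that knows its gains and records its own position without noise, the minimal memory length for consensus and disagreement prediction has been determined on every topology with a directed spanning tree, for almost all weights and initial states. For scalar positions and unknown network size, it is $(s-1)(n_i-1)$ samples shorter than that of MDCP. When the number of agents is known, a certified predictor is exact for every initial state and attains the optimal worst-case length. Noisy measurements, and the optimal use of neighbours' records on known sparse topologies, remain to be studied.
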